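# A Square-Root Law for Linear Contextual Bandits with Unknown Noise Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set membership estimation (SME) gives logarithmic regret in linear contextual bandits when the agent knows exactly where the support of the reward noise ends. In applications this boundary is unknown and moves with time and context. This paper determines what that costs. Suppose the boundary is an unknown function in a convex class, and let $m_T$ be the largest $m$ such that the class shatters $m$ points at margin $m/T$. When $m_T\ge d^2$, the minimax regret is $d\sqrt{m_T}$ up to logarithmic factors. This holds for every convex class on a finite covariate set, and for Hölder balls. For example, a boundary that drifts by a total amount $B$ gives regret $d(BT)^{1/4}$. The upper bound comes from an ellipsoid method with randomized soft cuts. It adapts to the noise law and to the class, and it keeps $\tilde O(d\sqrt T)$ regret when its boundary model is wrong.

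## I. Introduction

In a linear contextual bandit (LCB), an agent repeatedly chooses an arm $a_t$ with context $X_{t,a_t}\in\mathbb R^d$ and receives the reward
$$r_t=\theta_*^\top X_{t,a_t}+\eta_t .$$
Optimism over least-squares confidence sets gives regret $\tilde O(d\sqrt T)$ [2]. Xu and Li [1] showed that bounded noise can allow much less. Their algorithm SME-OFU discards every parameter that is inconsistent with the noise bound. Its regret is $O(d^3\log(dT))$, provided the bound is known and the noise comes within $\epsilon$ of each end of its range with probability at least $c_0\epsilon$.

They identify the known tight bound as their most restrictive assumption. Estimating one unknown constant would remove only part of it. The noise range varies across users and over time. Rewards also contain an unknown baseline that is common to all arms, as in the mobile health model of [3], and this baseline moves the boundary as well. The boundary is therefore an unknown *function*. It has no effect on which arm is best, and under Gaussian noise an unknown baseline does not change the regret rate [4]. How much of the advantage of bounded noise survives it?

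**Our Contributions.**

1. We determine the minimax regret for convex boundary classes, up to logarithmic factors, whenever $m_T\ge d^2$ (Theorem 3). The rates fill the range between polylogarithmic and $\sqrt T$. The result covers boundary probabilities $c_0\epsilon^\alpha$ for all $\alpha\in[1,2]$.
2. We propose Soft-SME, which turns any online forecaster of the boundary into a bandit algorithm. For $\alpha=1$, a total forecasting loss $E$ gives regret $\tilde O(d\sqrt E+d^2)$ (Theorem 1). The uncertainty sets remain valid however bad the forecasts are.
3. We prove the matching lower bound (Theorem 2). For $\alpha=1$ it holds with known uniform noise, so an unknown baseline alone can rule out logarithmic regret.

**Related Work.** Bandits with an arbitrary baseline were studied in [3], [4], and we take from them the idea of randomizing and centering the action. For a nonparametric boundary, the $\tilde O(d\sqrt T)$ bound of [4] is the best earlier guarantee that we know. Variance-dependent bounds [5], [6] beat $\sqrt T$ only when the noise variance vanishes, which we do not assume. Ellipsoidal SME goes back at least to [7], and [8] learns a constant noise bound under persistent excitation. Fast estimation under an unknown but fixed noise law is studied in [9], [10].

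The closest statistical result is due to Reiß and Selk [11]. They estimate a linear functional of a univariate $s$-Hölder boundary at the optimal rate $n^{-(s+1/2)/(s+1)}$, which is also our regret per stage for that class. Their regression estimator uses a fixed design and the value of the noise density at the boundary. Neither is available here.

Our algorithm also draws on randomization inference with covariance adjustment [12], score matching [13], [14], and the Prod rule [15]. The volumetric potential follows [1].

## II. Problem Formulation

### A. Linear Contextual Bandit Formulation

Let $T\ge2$. At stage $t\le T$, the environment reveals contexts $X_{t,1},\dots,X_{t,K}$ and a covariate $z_t\in\mathcal Z$. All of them may depend on the past. The agent selects $a_t$ and observes $r_t$. We normalize $\|\theta_*\|_2\le1$ and $\|X_{t,a}\|_2\le1$, and define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\theta_*^\top X_{t,a}-\theta_*^\top X_{t,a_t}\Big).$$
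The $\sigma$-field $\mathcal F_{t-1}$ contains all earlier stages, together with the contexts and covariate of stage $t$.

We write $\|x\|_A^2=x^\top Ax$, $(x)_+=\max\{x,0\}$ and $(x)_-=(-x)_+$. The letters $C,c$ denote positive universal constants that may change between occurrences.

### B. Application Examples

**Example 1 (Unknown Baseline).** In mobile health [3], $\eta_t$ is a nonlinear function of the user's state $z_t$ plus a bounded fluctuation. The upper boundary of $\eta_t$ is the sum of that function and the fluctuation bound.

**Example 2 (Drift).** In demand response, the background load and its range change with the season. This corresponds to $z_t=t$ and a boundary of bounded total variation.

### C. Assumptions

**Assumption 1 (Bounded Noise).** We have $|\eta_t|\le1$. Given $\mathcal F_{t-1}$, the noise $\eta_t$ is independent of the agent's randomization at stage $t$.

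The noise need not have mean zero, and its law may change at every stage.

**Assumption 2 (Boundary Visits).** There are $\alpha\in[1,2]$, $c_0\in(0,1]$ and $\mathcal F_{t-1}$-measurable levels $b_t\in[-1,1]$ such that
$$\mathbb P(\eta_t\ge b_t-\epsilon\mid\mathcal F_{t-1})\ge c_0\epsilon^\alpha\qquad\text{for all }\epsilon\in(0,1].$$

The condition is one-sided, and the agent need not know $b_t$, $\alpha$ or $c_0$. The setting of [1] has $\alpha=1$ and a known constant $b_t$.

Let $\mathcal G$ be a class of functions $\mathcal Z\to[0,1]$. We write $\mathcal M(\mathcal G,\alpha,c_0)$ for the set of instances that satisfy both assumptions with $\eta_t\le b_t=g_*(z_t)$ for some $g_*\in\mathcal G$.

### D. Preliminaries: Complexity of a Boundary Class

Let $\mathcal N(\epsilon)$ be the covering number of $\mathcal G$ in the supremum norm.

The class *shatters* $z^1,\dots,z^m$ at margin $\epsilon$ if there are levels $s_1,\dots,s_m$ with the following property: for every $e\in\{\pm1\}^m$, some $g\in\mathcal G$ has $e_j(g(z^j)-s_j)\ge\epsilon$ for all $j$. Let $\mathrm{fat}(\epsilon)$ be the largest such $m$, and put
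$$m_T=\max\big\{m\in\{1,\dots,T\}:\ \mathrm{fat}\big((m/T)^{1/\alpha}\big)\ge m\big\},$$
with $m_T=0$ if the set is empty. Since $\mathrm{fat}(\epsilon)=0$ for $\epsilon>1/2$, we have $m_T\le T/2$.

We use the bound of Alon et al. [16], as given in [17, Theorem 12.8]. For finite $\mathcal Z$ and $\epsilon\in(0,1]$, it implies
$$\log\mathcal N(4\epsilon)\le C\,(1+\mathrm{fat}(\epsilon))\log^2(2|\mathcal Z|/\epsilon).\tag{1}$$

## III. Algorithm Design & Regret Guarantee

### A. Our Algorithm Design: Soft-SME

A hard cut at a wrong boundary can remove $\theta_*$ permanently. Soft-SME instead tosses a fair coin between two plausible arms, and makes a small update when the residual is high. The coin makes the update valid wherever the threshold for "high" is placed. The threshold can therefore be learned with the sole aim of shrinking the volume quickly.

Thresholds are proposed by *forecasters*. A forecaster $f$ outputs a number $f_t$ from the information available before the coin toss. The algorithm takes a countable family $\mathcal H$ of forecasters with a prior $\pi>0$. It adds a null forecaster $f\equiv+\infty$.

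Let $\phi(s)=1/(1+e^{-s})$, with $\phi(-\infty)=0$. For $\delta\in(0,1)$, set
$$L=2\log\frac{4T}{\delta},\qquad h=\frac1{200dL},\qquad J=\lceil\log_2T\rceil,\qquad\gamma_k=2^{k+1}\quad(1\le k\le J).$$
The uncertainty set is the ellipsoid $\Theta_t=\{\theta:\|\theta-\hat\theta_t\|_{A_t}\le1\}$.

**Algorithm 1 (Soft-SME).** Start with $\hat\theta_0=0$ and $A_0=I/4$. For $0\le k\le J$, set $w(k,f)=\pi(f)/2$ for $f\in\mathcal H$, and $w(k,\infty)=1/2$. At stage $t$, write $\hat\theta=\hat\theta_{t-1}$ and $A=A_{t-1}$.

1. Let $x^-$ be a context maximizing $\hat\theta^\top x$. Call a context $x$ *plausible* if $\hat\theta^\top(x^--x)\le\|x-x^-\|_{A^{-1}}$. Let $x^+$ be a plausible context maximizing $\|x-x^-\|_{A^{-1}}$. Put
$$\bar x_t=\tfrac12(x^++x^-),\qquad u_t=\tfrac12(x^+-x^-),\qquad\rho_t=\|u_t\|_{A^{-1}}.$$
2. Collect the forecasts. Draw a fair sign $\sigma_t$, play the context $\bar x_t+\sigma_tu_t$, and form the residual $R_t=r_t-\sigma_t\hat\theta^\top u_t$.
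3. If $\rho_t<1/T$, change nothing and go to the next stage. Otherwise call the stage *active*, put $\gamma_0=4\max\{1,1/\rho_t\}$, and compute
$$\nu_t(k,f)=\phi\Big(\frac{R_t-f_t}{\gamma_k\rho_t}-2\Big)\quad(k\ge1),\qquad\nu_t(0,f)=\phi\Big(\frac{R_t}{\gamma_0\rho_t}-2\Big).$$
4. Let $\langle\cdot\rangle$ average over $k$ uniform on $\{0,\dots,J\}$, and then over $f$ with probabilities proportional to $w(k,f)$. Put
$$\psi=\Big\langle\frac{\nu_t}{\gamma_k}\Big\rangle,\qquad\chi=\Big\langle\frac{\nu_t(1-\nu_t)}{2\gamma_k^2}\Big\rangle,\qquad\omega=\Big\langle\frac{\nu_t^2}{\gamma_k^2}\Big\rangle,$$
and update
$$\hat\theta_t=\hat\theta+h\sigma_t\psi\,\frac{A^{-1}u_t}{\rho_t},\qquad A_t=e^{-h\omega/(4d)}\Big(A+h\chi\,\frac{u_tu_t^\top}{\rho_t^2}\Big).$$
5. Multiply each $w(k,f)$ by $1+G_t(k,f)/2$, where $G_t=\nu_t(1-2\nu_t)\in[-1,1/8]$.

A stage costs $O(Kd^2+J|\mathcal H|)$ operations, in addition to the forecasts.

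### B. Regret Guarantee

The reward at the midpoint of the two arms, and its boundary, are
$$y_t=\theta_*^\top\bar x_t+\eta_t,\qquad\beta_t=\theta_*^\top\bar x_t+b_t.$$
We charge a forecaster for being exceeded, for overshooting the boundary, and for its prior weight:
$$E(f)=\sum_{t=1}^T\Big[\mathbf 1\{y_t>f_t\}+(f_t-\beta_t)_+^\alpha\Big]+\log\frac1{\pi(f)}.$$

**Theorem 1 (Regret Bound).** *Let $D=d^2\log^3(4T/\delta)$. Under Assumption 1, Soft-SME has $\mathrm{Reg}(T)\le C\sqrt{DT}$ with probability at least $1-\delta$. If Assumption 2 also holds, then with probability at least $1-\delta$, simultaneously for all $f\in\mathcal H$,*
$$\mathrm{Reg}(T)\le\frac C{c_0}\sqrt{DT}\,\Big(\frac{E(f)+D}{T}\Big)^{\frac1\alpha-\frac12}.\tag{2}$$
*For $\alpha=1$, this is at most $Cc_0^{-1}\big(\sqrt{D\,E(f)}+D\big)$.*

**Corollary 1 (Any Boundary Class).** *For every $\mathcal G$ there is a family $(\mathcal H,\pi)$, not depending on $\alpha$ or $c_0$, such that on every instance in $\mathcal M(\mathcal G,\alpha,c_0)$,*
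$$\min_fE(f)\le C\inf_{\epsilon>0}\big\{\log\mathcal N(\epsilon)+T\epsilon^\alpha+d\log T\big\}.$$

*Proof.* For each $\epsilon\in\{1,\frac12,\dots,2^{-J}\}$ with $\mathcal N(\epsilon)<\infty$, take the forecasters
$$f_t=g(z_t)+\epsilon+\theta^\top\bar x_t+1/T.$$
Here $g$ ranges over a minimal $\epsilon$-cover of $\mathcal G$, and $\theta$ ranges over a $1/T$-net of the unit ball of size at most $(3T)^d$. Let $\pi$ choose $\epsilon$ uniformly and then $(g,\theta)$ uniformly.

For each such $\epsilon$, some forecaster satisfies $0\le f_t-\beta_t\le2\epsilon+2/T$ for all $t$. It is never exceeded. Rounding an arbitrary $\epsilon\le1$ up to the grid gives the claim. ∎

**Theorem 2 (Lower Bound).** *Let $\mathcal G$ be convex with $m_T\ge1$. Let $T\ge d^2$, $K\ge2^d$ and $c_0\le1/64$. For every algorithm, some instance in $\mathcal M(\mathcal G,\alpha,c_0)$ has*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,d\sqrt{\frac T{\log T}}\,\Big(\frac{m_T}T\Big)^{\frac1\alpha-\frac12}.$$
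*Its arms and covariates are fixed in advance. For $\alpha=1$, its noise is $\eta_t=g_*(z_t)-U_t$ with $U_t$ i.i.d. uniform on $[0,1]$.*

**Theorem 3 (Square-Root Law).** *Let $\mathcal G$ be any convex class on a finite set $\mathcal Z$ with $m_T\ge d^2$. Let $K\ge2^d$ and fix $c_0\le1/64$. Up to powers of $\log(T|\mathcal Z|)$, the minimax expected regret over $\mathcal M(\mathcal G,\alpha,c_0)$ is of order*
$$d\sqrt T\,(m_T/T)^{\frac1\alpha-\frac12}.$$
*For $\alpha=1$, this equals $d\sqrt{m_T}$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, take $\epsilon=((m_T+1)/T)^{1/\alpha}\in[1/T,1]$. Then $\mathrm{fat}(\epsilon)\le m_T$. By (1) and Corollary 1,
$$\min_fE(f)\le C\big(m_T\log^2(2T|\mathcal Z|)+d\log T\big).$$
Now apply Theorem 1 with $\delta=1/T$. ∎

**On the Dependence on $T$.** The table gives the minimax regret for $\alpha=1$ and $m_T\ge d^2$, up to logarithmic factors.

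| What is known about the boundary | Order of $m_T$ | Minimax regret |
|---|---|---|
| One unknown value for each of $p\le T/2$ user groups | $p$ | $d\sqrt p$ |
| Known up to a slack $\epsilon$ that changes arbitrarily in time | $\epsilon T$ | $d\sqrt{\epsilon T}$ |
| Total variation in time at most $B\in[1,T]$ | $\sqrt{BT}$ | $d(BT)^{1/4}$ |
| $s$-Hölder in $z\in[0,1]^p$, with $s,p$ fixed | $T^{p/(p+s)}$ | $d\,T^{p/(2p+2s)}$ |

The first three rows follow from Theorem 3. In the third, alternating signs show that $\mathrm{fat}(\epsilon)=\min\{T,1+\lfloor B/(2\epsilon)\rfloor\}$ for $\epsilon\le1/2$. In the last row, $\log\mathcal N(\epsilon)=O(\epsilon^{-p/s})$ by [18], and disjoint bumps give $\mathrm{fat}(\epsilon)=\Omega(\epsilon^{-p/s})$ for small $\epsilon$. So Corollary 1 and Theorem 2 match directly.

Informally, the boundary can be located only to accuracy $\epsilon=m_T/T$. A jump in a density blurred at scale $\epsilon$ has Fisher information about $1/\epsilon$. The problem then resembles a Gaussian bandit with variance $\epsilon$, whose regret is $d\sqrt{\epsilon T}$.

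**On the Dependence on $d$.** The factor $d$ is optimal when $m_T\ge d^2$. For smaller classes and $\alpha=1$, our upper bound is $\tilde O(d^2)$, and we do not claim that this is sharp. For an unknown constant bound it is $O(c_0^{-1}d^2\log^3(4T/\delta))$. This has a lower power of $d$ and a higher power of $\log T$ than the bound of [1], which assumes the noise bound is known and normalizes $\theta_*$ in $\ell_\infty$.

**On Adaptation and Robustness.** Mixing the priors of classes $\mathcal G_1,\mathcal G_2,\dots$ adds only $\log(i(i+1))$ to $E(f)$ for class $i$. The correct class therefore need not be known. A stage at which the noise exceeds the modeled boundary adds at most one to $E(f)$.

Hard cuts are much more sensitive. Take $d=1$, contexts $\{0,1\}$ and $\theta_*=-\epsilon/2$, and run SME-OFU with a bound that is loose by $\epsilon$. The parameter $\epsilon/2$ is never excluded, so the regret is $\epsilon T/2$.

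**On Computation.** The family in Corollary 1 can be exponentially large. For boundaries that are approximately linear in known features, one forecaster suffices. Its density update is in the spirit of [19].

**Proposition 1 (A Single Forecaster).** *Let Assumptions 1 and 2 hold with $\alpha=1$ and known $c_0$. Let $\varphi:\mathcal Z\to\mathbb R^p$ and a convex body $\mathcal W\subset\mathbb R^p$ be known, with $|\vartheta^\top\varphi(z)|\le2$ on $\mathcal W\times\mathcal Z$. Suppose some $\vartheta_*\in\mathcal W$ satisfies*
$$\eta_t\le b_t\le\vartheta_*^\top\varphi(z_t)\le b_t+\epsilon\qquad\text{for all }t.$$
*Then there is a forecaster $f$, drawing one sample per stage from a log-concave density on $\mathbb R^{d+p}$, such that with $\mathcal H=\{f\}$,*
$$\mathbb E\,E(f)\le C\big(c_0^{-1}(d+p)\log T+T\epsilon\big).$$

By Theorem 1 and Jensen's inequality, the expected regret is then $\tilde O(d\sqrt{d^2+p+T\epsilon})$ for fixed $c_0$. When $\mathcal W$ is a ball or a cube, each sample can be drawn to total variation error $T^{-2}$ in polynomial time [20]. This changes the expected regret by $O(1)$.

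**Remark 1 (Arm-Dependent Bounds).** Theorem 1 also covers noise whose law depends on the arm, provided that law is symmetric about zero. Choose $a_t$ optimistically over $\Theta_{t-1}$, set $u_t=X_{t,a_t}$ and $\bar x_t=0$, and use $\sigma_tr_t$ in place of $r_t$. The new noise $\sigma_t\eta_t$ has the conditional law of $\eta_t$ and is independent of $\sigma_t$. When $\theta_*\in\Theta_{t-1}$, the stage regret is at most $2\rho_t$. The proof below then applies unchanged, with $b_t$ the level of the chosen arm.

## IV. Proof of Theorem 1

The proof has four steps, and its lemmas are proved in the Appendix. Let $\mathcal A$ be the set of active stages. If the forecasts are randomized, we include those of stage $t$ in $\mathcal F_{t-1}$. This preserves both assumptions.

At an active stage,
$$R_t=y_t+\sigma_t\rho_t\xi_t,\qquad\xi_t=(\theta_*-\hat\theta_{t-1})^\top u_t/\rho_t,\tag{3}$$
and $|\xi_t|\le1$ whenever $\theta_*\in\Theta_{t-1}$.

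**Step 1: Coverage and reduction to widths.**

**Lemma 1 (Coverage).** *Under Assumption 1, for any forecasters, the event $\Omega=\{\theta_*\in\Theta_t\text{ for all }0\le t\le T\}$ has probability at least $1-\delta/2$.*

**Lemma 2 (Regret and Widths).** *On $\Omega$, $\mathrm{Reg}(T)\le6+6\sum_{t\in\mathcal A}\min\{\rho_t,1\}$.*

**Step 2: The volume bounds the gain of every forecaster.** The gain $G_t$ has the form $\phi'-\phi^2$ of a score-matching objective. It also controls the decrease of the log-volume of $\Theta_t$.

**Lemma 3 (Volumetric Potential).** *On $\Omega$, for all $k\ge1$ and $f\in\mathcal H$,*
$$\sum_{t\in\mathcal A}\min\{\rho_t,1\}^2\le CD,\tag{4}$$
$$\sum_{t\in\mathcal A}\log\Big(1+\frac{G_t(k,f)}2\Big)\le C\gamma_k^2D+\log\frac1{\pi(f)}.\tag{5}$$

**Step 3: Boundary visits produce gain.**

**Lemma 4 (Sum of Widths).** *Under Assumptions 1 and 2, there is an event $\Omega'$ of probability at least $1-\delta/2$ such that, on $\Omega\cap\Omega'$, for all $k\ge1$ and $f\in\mathcal H$,*
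$$\sum_{t\in\mathcal A}\min\{\gamma_k\rho_t,1\}^\alpha\le\frac C{c_0}\big(\gamma_k^2D+E(f)\big).\tag{6}$$

**Step 4: Choice of scale.** Lemma 2, (4) and the Cauchy–Schwarz inequality give $\mathrm{Reg}(T)\le C\sqrt{DT}$ on $\Omega$. This proves the first claim. It also proves (2) when $N:=E(f)+D$ exceeds $T$.

Suppose now that $N\le T$, and work on $\Omega\cap\Omega'$. Since $D\ge4$, we have $\gamma_1\le4\sqrt{N/D}\le\gamma_J$. Hence some $\gamma=\gamma_k$ lies in $[4\sqrt{N/D},\,8\sqrt{N/D}]$.

At active stages with $\gamma\rho_t>1$, we have $\min\{\rho_t,1\}\le\gamma\min\{\rho_t,1\}^2$. By (4), these stages contribute at most $C\gamma D\le C\sqrt{ND}$ to the sum in Lemma 2.

By Hölder's inequality and (6), the other active stages contribute at most
$$\frac1\gamma\,T^{1-\frac1\alpha}\Big(\frac{CN}{c_0}\Big)^{\frac1\alpha}\le\frac C{c_0}\sqrt{DT}\,\Big(\frac NT\Big)^{\frac1\alpha-\frac12}.$$
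Finally, $1\le\sqrt{ND}\le\sqrt{DT}(N/T)^{1/\alpha-1/2}$, because $N\le T$ and $\alpha\ge1$. This proves (2). ∎

## V. Proof of Theorem 2

Write $m=m_T$ and $\epsilon=(m/T)^{1/\alpha}\in[1/T,1/2]$.

**Step 1: A random boundary.** Let $z^1,\dots,z^m$ be shattered at margin $\epsilon$ with levels $s_j$, and put $I_j=[s_j,s_j+\epsilon]\subset[0,1]$.

Every $v\in\prod_jI_j$ equals $(g(z^j))_{j\le m}$ for some $g\in\mathcal G$. Otherwise, by convexity, some $\zeta\in\mathbb R^m$ would satisfy $\zeta^\top v>\sum_j\zeta_jg(z^j)$ for all $2^m$ shattering functions $g$. The function with sign pattern $\mathrm{sign}(\zeta)$ contradicts this.

Split the horizon into $m$ consecutive blocks of length at most $2T/m$, and show $z^j$ throughout block $j$. Draw the boundary values $v_j$ independently and uniformly from $I_j$.

**Step 2: The noise.** Let $q=\epsilon^{\alpha-1}$. Independently, each stage is *sharp* with probability $q$ and *smooth* otherwise. For $\alpha=1$, every stage is sharp. In block $j$, set
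$$\eta_t=v_j-U_t\quad\text{(sharp)},\qquad\eta_t=s_j-S_t\quad\text{(smooth)}.$$
The $U_t$ and $S_t$ are independent, $U_t$ is uniform on $[0,1]$, and $S_t$ has density
$$Q=\frac1Z\sum_xx^\alpha Q_x,\qquad Q_x(s)=\frac2x\sin^2\Big(\frac{\pi s}x\Big)\mathbf 1_{[0,x]}(s).$$
Here $x$ ranges over the powers of $2$ in $[\epsilon/2,1]$, and $Z=\sum_xx^\alpha\in[1,2]$.

Clearly $-1\le\eta_t\le v_j$. To check Assumption 2, let $a\in(0,1]$.

- If $a\le2\epsilon$ or $q\ge1/2$, the sharp component gives $\mathbb P(\eta_t\ge v_j-a)\ge qa\ge a^\alpha/2$.
- Otherwise, the smooth component with $x\in(a/4,a/2]$ lies above $v_j-a$. Its probability is at least $\frac14(a/4)^\alpha\ge a^\alpha/64$.

So each value of $v$ defines an admissible noise process.

**Step 3: Neighboring parameters are hard to distinguish.** We use the standard hypercube [21, Chapter 24]. The contexts are $\{\pm d^{-1/2}\}^d$, and $\theta_*$ is uniform on $\{\pm\sqrt d\,\Delta\}^d$, where
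$$\Delta=\frac{\kappa\,\epsilon}{\sqrt{m\log T}}$$
for a small universal constant $\kappa$. Since $\epsilon\le\sqrt{m/T}$ and $T\ge d^2$, we have $\|\theta_*\|_2=d\Delta\le1$.

Because we average over instances, it suffices to treat deterministic algorithms. Let $P_\theta$ be the law of the rewards, averaged over $v$.

**Lemma 5 (Blurred Boundary).** *If $\kappa$ is small enough, then $\mathrm{TV}(P_\theta,P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate.*

**Step 4: Summation.** Each coordinate in which the played context and $\theta_*$ have opposite signs costs $2\Delta$. By Lemma 5, this happens with probability at least $1/4$ for every stage and coordinate. The average regret is therefore at least
$$\frac{dT\Delta}2=\frac\kappa2\,d\sqrt{\frac T{\log T}}\,\Big(\frac mT\Big)^{\frac1\alpha-\frac12}.$$
Some pair $(\theta_*,v)$ has expected regret at least this large. ∎

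## VI. Conclusion

Under bounded noise, a function that has no effect on the best arm can still determine the regret rate. For $\alpha=1$, its cost is the square root of its complexity, and Soft-SME attains this cost without relying on its boundary model for validity. Our results leave open the logarithmic factors, the dependence on $d$ when $m_T<d^2$ or $K$ is small, and the minimax regret for nonconvex boundary classes.

## Appendix

Appendices A–E prove Lemmas 1–5, and Appendix F proves Proposition 1.

### A. Proof of Lemma 1

Let $V_t=\|\theta_*-\hat\theta_t\|_{A_t}^2$, so that $V_0\le1/4$. Fix an active stage with $V:=V_{t-1}\le1$, and condition on $\mathcal F_{t-1}$ and $\eta_t$. Only the fair sign $\sigma=\sigma_t$ remains random. Write $\xi=\xi_t$. A superscript $\pm$ denotes the value at $\sigma=\pm1$, and no superscript denotes the realized value. Since all $\gamma_k\ge4$, we have $\psi\le1/4$ and $\chi,\omega\le1/16$.

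Fix $(k,f)$. By (3), the two possible arguments of $\phi$ differ by $2\xi/\gamma_k$, which is at most $1/2$ in absolute value. We have $\phi'=\phi(1-\phi)$, and both $\log\phi$ and $\log\phi'$ are $1$-Lipschitz. Together with the mean value theorem, this gives
$$\frac{\xi(\nu^+-\nu^-)}{2\gamma_k}\ge e^{-1/2}\,\xi^2\,\frac{\nu(1-\nu)}{\gamma_k^2},\qquad\nu^++\nu^-\le(1+e^{1/2})\nu.$$
Both bounds are trivial when $\nu\equiv0$. The weights do not depend on $\sigma$. Averaging, and using $\psi^2\le\omega$, we get
$$\tfrac12\xi(\psi^+-\psi^-)\ge\xi^2\chi,\qquad(\psi^++\psi^-)^2\le8\omega.\tag{7}$$

The update gives $V_t=e^{-\iota}Y$, where $\iota=h\omega/(4d)=50Lh^2\omega\le1$ and
$$Y=V-2h\sigma\psi\xi+h^2\psi^2+h\chi(\xi-h\sigma\psi)^2.$$
The last term is at most $2h\chi\xi^2+h^2\psi^2$. Also,
$$2\sigma\psi=(\psi^+-\psi^-)+\sigma(\psi^++\psi^-).$$
So (7) yields
$$Y\le V+M+2h^2\omega,\qquad\text{where }M=-h\sigma\xi(\psi^++\psi^-)\text{ and }M^2\le8h^2\omega.$$

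If $V\le1/4$, then $V_t\le1/2$, because $h\le1/200$.

If $V>1/4$, then $Y\ge V-h/2\ge1/5$. Using $e^{-\iota}\le1-\iota/2$ and $L\ge2$,
$$V_t\le Y-\frac\iota{10}\le V+M-4Lh^2\omega\le V+M-\frac L2M^2.$$
Since $|M|$ does not depend on $\sigma$, it follows that
$$\mathbb E_\sigma e^{LV_t}\le e^{LV}\cosh(L|M|)\,e^{-L^2M^2/2}\le e^{LV}.$$

In both cases, and also at inactive stages, $\mathbb E_\sigma e^{LV_t}\le e^{LV}+e^{L/2}$. Let $t^*$ be the first time at which $V_t>1$. Then
$$\mathbb Ee^{LV_{T\wedge t^*}}\le e^{L/4}+Te^{L/2}\le2Te^{L/2}.$$
Markov's inequality gives $\mathbb P(t^*\le T)\le2Te^{-L/2}=\delta/2$. ∎

### B. Proof of Lemma 2

Let $x^*$ be an optimal context. On $\Omega$,
$$0\le\theta_*^\top(x^*-x^-)\le\hat\theta^\top(x^*-x^-)+\|x^*-x^-\|_{A^{-1}}.$$
Thus $x^*$ is plausible, so $\|x^*-x^-\|_{A^{-1}}\le2\rho_t$. Since $\hat\theta^\top(x^*-x^-)\le0$, the regret of $x^-$ is at most $2\rho_t$.

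Because $x^+$ is plausible, $\theta_*^\top(x^--x^+)\le4\rho_t$. The stage regret is therefore at most $\min\{6\rho_t,2\}$. The inactive stages contribute at most $6$ in total. ∎

### C. Proof of Lemma 3

At an active stage,
$$\log\frac{\det A_t}{\det A_{t-1}}=\log(1+h\chi)-\frac{h\omega}4\ge\frac h4(2\chi-\omega)=\frac h4\Big\langle\frac{G_t}{\gamma_k^2}\Big\rangle.$$
Since $\|u_t\|_2\le1$ and $\rho_t\ge1/T$, we have $A_T\preceq(1+T^3)A_0$. Hence $\log(\det A_T/\det A_0)\le4d\log T$.

Let $\bar G_t(k)$ be the weighted average of $G_t(k,f)$ over $f$. Summing over stages gives
$$\sum_{t\in\mathcal A}\frac{\min\{\rho_t,1\}^2}{16}\,\bar G_t(0)+\sum_{k=1}^J\frac1{\gamma_k^2}\sum_{t\in\mathcal A}\bar G_t(k)\le\frac{16(J+1)d\log T}h\le CD.\tag{8}$$

The map $\nu\mapsto\nu(1-2\nu)$ is concave, so checking the endpoints shows that
$$\phi(s)(1-2\phi(s))\ge1/25\qquad\text{for }s\in[-3,-1].\tag{9}$$
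On $\Omega$, we have $|R_t|\le2+\rho_t\le\frac34\gamma_0\rho_t$. Therefore $\bar G_t(0)\ge1/25$.

For $k\ge1$, the total weight $\sum_fw(k,f)$ starts at $1$ and is multiplied by $1+\bar G_t(k)/2$ at each active stage. It is at least any single weight, and the null forecaster keeps weight $1/2$. Hence, for every $f\in\mathcal H$,
$$\frac12\sum_{t\in\mathcal A}\bar G_t(k)\ge\max\Big\{-\log2,\ \log\frac{\pi(f)}2+\sum_{t\in\mathcal A}\log\Big(1+\frac{G_t(k,f)}2\Big)\Big\}.\tag{10}$$

In (8), the first sum is nonnegative and the term of scale $k$ is at least $-2\gamma_k^{-2}\log2$. Since $\sum_{k\ge1}\gamma_k^{-2}\le1$, each of these $J+1$ terms is at most $CD$. The first term gives (4). The term of scale $k$, combined with (10), gives (5). ∎

### D. Proof of Lemma 4

Fix $k\ge1$ and $f\in\mathcal H$. Define
$$H_t=\mathbf 1\{t\in\mathcal A,\ y_t\ge f_t-\gamma_k\rho_t/2\},\qquad O_t=\mathbf 1\{y_t>f_t\}.$$
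On $\Omega$, at an active stage, (3) gives the following.

- If $O_t=0$, the argument of $\phi$ is at most $-7/4$, so $G_t(k,f)\ge0$.
- If $O_t=0$ and $H_t=1$, the argument lies in $[-11/4,-7/4]$, so (9) applies.
- In all cases, $G_t(k,f)\ge-1$.

Thus $\log(1+G_t(k,f)/2)\ge H_t/100-O_t$, and (5) yields
$$\sum_tH_t\le C\big(\gamma_k^2D+E(f)\big).\tag{11}$$

Let $p_t=\mathbb E[H_t\mid\mathcal F_{t-1}]$. Then $\mathbb E[e^{-H_t}\mid\mathcal F_{t-1}]\le e^{-p_t/2}$, so $\exp\sum_{s\le t}(p_s/2-H_s)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all pairs $(k,f)$ satisfy
$$\sum_tp_t\le2\sum_tH_t+2\log\frac{2J}{\delta\pi(f)}.\tag{12}$$
Call this event $\Omega'$.

Put $\tau_t=\min\{\gamma_k\rho_t/2,1\}$ and $e_t=(f_t-\beta_t)_+$. At an active stage with $\tau_t>e_t$, the event $\eta_t\ge b_t-(\tau_t-e_t)$ implies $H_t=1$. So Assumption 2 gives, at every active stage,
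$$p_t\ge c_0(\tau_t-e_t)_+^\alpha\ge c_0\big(\tau_t^\alpha/2-e_t^\alpha\big).$$
Summing, and using (11), (12) and $\sum_te_t^\alpha\le E(f)$, proves (6). ∎

### E. Proof of Lemma 5

Let $\mathsf H^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex, and $\mathrm{TV}\le\sqrt2\,\mathsf H$.

We use the following composition rule. Suppose that, given any common history, the laws of step $i$ of two processes satisfy $\mathsf H^2\le\varepsilon_i$, where $\varepsilon_i$ is deterministic. Then the joint laws satisfy $\mathsf H^2\le\sum_i\varepsilon_i$. This follows by integrating the affinity $1-\mathsf H^2$ backward from the last step.

Replacing $\theta$ by $\theta'$ shifts each reward by $\pm2\Delta$. Let $\tilde P$ be the hybrid law that uses $\theta$ at sharp stages and $\theta'$ at smooth stages.

*Smooth stages.* The function $\sqrt{Q_x}$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/x^2$. So the squared Hellinger distance between $Q_x$ and its shift by $2\Delta$ is at most $C\Delta^2/x^2$. Condition on $v$ and on the types of all stages. The composition rule, convexity and $T\epsilon^\alpha=m$ give
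$$\mathsf H^2(P_\theta,\tilde P)\le CT\Delta^2\sum_xx^{\alpha-2}\le Cm\frac{\Delta^2}{\epsilon^2}\log T.\tag{13}$$

*Sharp stages.* Condition on the types of all stages, but not on $v$. Fix a block $j$ with $n$ sharp stages, and fix the history of the earlier blocks. The played contexts $x_t$ are then functions of the block's reward vector $r$.

Under $\tilde P$, the density of $r$ is $\Pi(r)\lambda(r)/\epsilon$. Here $\Pi$ is the product of the smooth-stage densities, which does not involve $v_j$. The factor $\lambda$ is the length of the interval
$$\big\{v\in I_j:\ 0\le v-(r_t-\theta^\top x_t)\le1\text{ at every sharp stage of the block}\big\}.$$
Under $P_{\theta'}$, the density is $\Pi\lambda'/\epsilon$, where $\lambda'$ is defined with $\theta'$. Each endpoint moves by at most $2\Delta$, so $|\lambda-\lambda'|\le4\Delta$.

Where $\lambda>\lambda'$, we have $(\sqrt\lambda-\sqrt{\lambda'})^2\le\lambda\min\{1,(4\Delta/\lambda)^2\}$. The symmetric bound holds where $\lambda'>\lambda$. So the two laws of the block satisfy
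$$2\mathsf H^2\le\mathbb E_{\tilde P}\min\{1,(4\Delta/\lambda)^2\}+\mathbb E_{P_{\theta'}}\min\{1,(4\Delta/\lambda')^2\}.\tag{14}$$

Under their respective laws, both $\lambda$ and $\lambda'$ equal
$$\min\{v_j-s_j,\ \min_tU_t\}+\min\{s_j+\epsilon-v_j,\ \min_t(1-U_t)\},$$
where $t$ ranges over the sharp stages of the block.

Let $a<\epsilon/2$. This sum can be at most $a$ only if one of the variables $v_j,U_t$ is within $a$ of its lower end and another is within $a$ of its upper end. By independence and a union bound, this has probability at most $(n+1/\epsilon)^2a^2$. With $\Lambda=2(n+1/\epsilon)$, we therefore have $\mathbb P(\lambda\le a)\le\Lambda^2a^2$ for all $a>0$.

For small $\kappa$, each expectation in (14) is then at most
$$\int_0^1\min\Big\{1,\frac{16\Lambda^2\Delta^2}u\Big\}\,du\le C\Lambda^2\Delta^2\log\frac1\Delta.$$
This bound does not depend on the earlier history, so the composition rule applies across blocks.

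Now average over the types. The count $n$ is binomial with mean at most $2Tq/m=2/\epsilon$, so $\mathbb E\Lambda^2\le C/\epsilon^2$. We obtain
$$\mathsf H^2(\tilde P,P_{\theta'})\le Cm\frac{\Delta^2}{\epsilon^2}\log\frac1\Delta.\tag{15}$$

Finally, $m\Delta^2/\epsilon^2=\kappa^2/\log T$ and $\Delta\ge\kappa/T^2$. So (13) and (15) are both at most $C\kappa^2\log(1/\kappa)$. For small $\kappa$, the triangle inequality gives the lemma. ∎

### F. Proof of Proposition 1

Let $\mathcal K$ be the product of the unit ball of $\mathbb R^d$ with $\mathcal W$, and let $\lambda=c_0/24$. For $(\theta,\vartheta)\in\mathcal K$, define
$$F_t=\theta^\top X_{t,a_t}+\vartheta^\top\varphi(z_t)+1/T,\qquad\Gamma_t=F_t-\theta_*^\top X_{t,a_t}-b_t\in[-6,6].$$
Let $\mu_t$ be the probability measure on $\mathcal K$ with density proportional to
$$\prod_{s<t}\mathbf 1\{F_s\ge r_s\}\,e^{-\lambda F_s}.$$
This density is log-concave and depends only on observed data. The forecaster draws $(\theta,\vartheta)\sim\mu_t$ and outputs $f_t=\theta^\top\bar x_t+\vartheta^\top\varphi(z_t)+1/T$.

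Let $Z_t$ be the uniform average over $\mathcal K$ of $\prod_{s\le t}\mathbf 1\{\Gamma_s\ge\eta_s-b_s\}e^{-\lambda\Gamma_s}$. Shrink $\mathcal K$ about $(\theta_*,\vartheta_*)$ by the factor $1/(6T)$. On the shrunken body, $0\le\Gamma_s\le\epsilon+2/T$ for all $s$. Therefore
$$\log Z_T\ge-(d+p)\log(6T)-\lambda(T\epsilon+2).\tag{16}$$

Let $n_t=\mu_t\{\Gamma_t<\eta_t-b_t\}$ be the mass removed at stage $t$. On the removed set, $e^{-\lambda\Gamma_t}\ge1$. Since $|\lambda\Gamma_t|\le1$,
$$\log\frac{Z_t}{Z_{t-1}}\le\int(e^{-\lambda\Gamma_t}-1)\,d\mu_t-n_t\le2\lambda\int(\Gamma_t)_-\,d\mu_t-\frac\lambda2\int(\Gamma_t)_+\,d\mu_t-n_t.$$
Assumptions 1 and 2 give
$$\mathbb En_t\ge\frac{c_0}6\,\mathbb E\int(\Gamma_t)_-\,d\mu_t=4\lambda\,\mathbb E\int(\Gamma_t)_-\,d\mu_t.$$
Summing over $t$ and using (16), we get
$$\sum_{t=1}^T\mathbb E\Big[n_t+\lambda\int(\Gamma_t)_+\,d\mu_t\Big]\le2(d+p)\log(6T)+2\lambda(T\epsilon+2).$$

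At the sampled point, $f_t-\beta_t$ is the average of $\Gamma_t$ over the two values of $\sigma_t$. Hence $\mathbb E(f_t-\beta_t)_+\le\mathbb E\int(\Gamma_t)_+\,d\mu_t$. Moreover, $y_t>f_t$ implies $\Gamma_t<\eta_t-b_t$ for at least one of the two signs, so $\mathbb P(y_t>f_t)\le2\mathbb En_t$. Adding these bounds over $t$ proves the proposition. ∎
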